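# Weighted entropies and a law of the iterated logarithm for the metric tensor of percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster distribution of percolation is a generalised exponential family whose entropy weights each event by the inverse of its size. It is asked how singular the metric tensor of such a family can be. Assume that the Hamiltonian is bounded, that sizes are at least one, and that the normalisation function has a continuous positive second derivative $v$. Then the mean of the metric tensor over an interval of length $\delta$ is at most $(2+o(1))\,v\ln\ln(1/\delta)$, locally uniformly in the parameter. This covers percolation on every locally finite graph. The constant 2 is attained asymptotically by bond percolation at occupation probability $1/2$, on finite graphs with large degrees. At a fixed point of a fixed family the mean is $o(\ln\ln(1/\delta))$. Infinite graphs of unbounded degree show that this rate cannot be improved.

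## 1 Introduction

Entropy functions $I(p)=\sum_a h_a(p_a)$, with concave $h_a$ that may depend on the event $a$, were used by Naudts [14] to define generalised exponential families. The members of such a family maximise $I(p)-\theta\langle p,H\rangle$, where $H$ is the Hamiltonian. The maximal value is the Massieu function $\Phi(\theta)$, and $g=\Phi''$ is the metric tensor. For a finite alphabet it is shown in [14] that
$$g=z\sigma, \tag{1}$$
where $\sigma$ is the variance of $H$ in the escort distribution and $z$ normalises that distribution.

The example of [14] which needs the dependence of $h_a$ on $a$ is percolation. A cluster with $s$ occupied sites and $t$ perimeter sites has probability
$$q^s(1-q)^t=e^{-N[\alpha(\theta)+\theta H]},\qquad N=s+t,\quad H=t/N, \tag{2}$$
with $\theta=\ln(q/(1-q))$ and $\alpha(\theta)=\ln(1+e^{-\theta})$. Here $z$ is the mean of $N$. On the usual lattices it diverges at the threshold, although $\alpha$ is analytic there. How much of this singularity can reach $g$? A power-law divergence was anticipated in [13]. The question of the worst possible behaviour, among all graphs or among all families of the form (2), does not seem to have been raised.

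The answer is an iterated logarithm. On any locally finite graph, the mean of $g$ over an interval of length $\delta$ is at most
$$(2+o(1))\,q(1-q)\ln\ln(1/\delta),$$
uniformly for $q$ away from 0 and 1. Hence neither a power nor a logarithm can occur. On the other hand, there are graphs for which $g$ does diverge at the threshold. At $q=1/2$ bond percolation reaches the bound, constant included. These examples are not transitive and have no common bound on their degrees.

The closest earlier work concerns the number of clusters per vertex $\kappa(q)$, of which $\Phi-\alpha$ is a variant. Aizenman, Kesten and Newman [2] proved that $\kappa$ is $C^1$ on $\mathbb Z^d$, and Kesten [10] that it is $C^2$ in the plane. For transitive graphs, Hutchcroft [9] derived the $C^2$ property from a power-law bound at the threshold. Such a bound is now available for bond percolation on $\mathbb Z^d$ [6], so there that route gives more than the general estimate. The present paper assumes neither symmetry nor decay.

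Iterated logarithms are also familiar in sequential estimation [4, 5, 11, 15]. In that setting $g$ is a normalised risk of the stopped sample mean. Known estimates involve $\ln\ln N$, and at a fixed parameter the risk has no universal bound; see Example 3 of [15]. What is new here is that averaging over the parameter removes all dependence on the sizes, that the resulting law has an exact constant, and that percolation attains it.

Sections 2 to 4 introduce the families and their thermodynamics. Section 5 contains fluctuation estimates. The upper bound is proved in Section 6, and Section 7 extends (1) to points where $z$ may be infinite. Section 8 returns to percolation. Sections 9 and 10 construct the extremal graphs. A discussion follows in Section 11.

## 2 Weighted entropies

The alphabet $A$ is finite or countable. Each event $a$ has a *size* $N(a)\ge1$ and a multiplicity $c_a>0$. The Hamiltonian satisfies $|H(a)|\le1$. Consider the entropy
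$$I(p)=\sum_a h_a(p_a),\qquad h_a(u)=\frac{u}{N(a)}\Big(1-\ln\frac u{c_a}\Big).$$
The term $u/N(a)$ is absent from the percolation entropy written down in [14]. It is needed to obtain $-h_a'(u)=\ln(u/c_a)/N(a)$. The convention $h_a(1)=0$ is dropped.

**Definition 1.** Let $\alpha$ be a $C^2$ function on an open interval $\mathcal D$, with $v=\alpha''>0$. The numbers
$$p_{\theta,a}=c_a\,e^{-N(a)[\alpha(\theta)+\theta H(a)]}$$
form a *weighted family* if $\sum_ap_{\theta,a}\le1$ for all $\theta\in\mathcal D$.

The missing mass is denoted $p_\infty(\theta)$. In percolation it is the probability of an infinite cluster. The notations $p_\theta(B)$ and $\langle p_\theta,X\rangle$ always refer to sums over events in $A$, so they do not include the missing mass. Put
$$Y_\theta=H+\alpha'(\theta),\qquad G_\theta(B)=\sum_{a\in B}p_{\theta,a}N(a)Y_\theta(a)^2,\qquad \ell(\delta)=\ln\ln(1/\delta).$$

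## 3 The variational principle

Define
$$\Phi(\theta)=\alpha(\theta)+\langle p_\theta,1/N\rangle .$$

**Proposition 1.** Every probability distribution $p$ on $A$ satisfies $I(p)-\theta\langle p,H\rangle\le\Phi(\theta)$, with equality if and only if $p=p_\theta$. If $p_\infty(\theta)>0$ and $\langle p_\theta,e^{\epsilon N}\rangle=\infty$ for all $\epsilon>0$, then $\Phi(\theta)$ is still the supremum, but it is not attained.

**Proof.** One has
$$I(p)-\theta\langle p,H\rangle=\alpha(\theta)+\sum_a\frac{p_a}{N(a)}\Big(1-\ln\frac{p_a}{p_{\theta,a}}\Big).$$
Each term has its unique maximum at $p_a=p_{\theta,a}$. This proves the first claim.

For the second, fix $\epsilon>0$. There are a finite set $F$ and $0<\epsilon'\le\epsilon$ such that $\sum_{a\in F}p_{\theta,a}(e^{\epsilon'N(a)}-1)=p_\infty(\theta)$. Take $p_a=p_{\theta,a}e^{\epsilon'N(a)}$ on $F$ and $p_a=p_{\theta,a}$ elsewhere. Then $p$ is normalised, and the displayed expression is at least $\Phi(\theta)-\epsilon$. ∎

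Thus $\Phi$ is the Massieu function of [14] whenever $p_\infty=0$. The same holds, in the sense of a supremum, for supercritical bond percolation on $\mathbb Z^d$, $d\ge2$. There a cluster of $n$ vertices has probability at least $\exp(-cn^{(d-1)/d})$; see [1] and Theorem 8.61 of [7]. In the remaining cases the formula above is taken as the definition of $\Phi$.

## 4 Energy and metric tensor

Define the energy and the metric tensor by
$$U(\theta)=\langle p_\theta,H\rangle-\alpha'(\theta)p_\infty(\theta),\qquad g(\theta)=G_\theta(A)+v(\theta)p_\infty(\theta).$$
Suppose that $p_\infty=0$, that $z=\langle p_\theta,N\rangle$ is finite, and that the escort $Np_\theta/z$ gives $H$ the mean $-\alpha'$, as in [14]. Then $g=z\sigma$.

**Proposition 2.** The function $\Phi$ is convex and $C^1$, with $\Phi'=-U$. For every interval $J=[\theta_1,\theta_2]\subset\mathcal D$,
$$U(\theta_1)-U(\theta_2)=\int_Jg\,d\theta . \tag{3}$$

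**Proof.** Direct differentiation gives
$$\frac{d}{d\theta}\frac{p_{\theta,a}}{N}=-p_{\theta,a}Y_\theta,\qquad \frac{d}{d\theta}\big(p_{\theta,a}Y_\theta\big)=p_{\theta,a}\big(v-NY_\theta^2\big). \tag{4}$$
Integrate the second identity over $J$ and sum over $a$. The terms $p_{\theta,a}NY_\theta^2$ are non-negative and the other terms are summable. Hence sum and integral may be exchanged. Since $U=-\alpha'+\langle p_\theta,Y_\theta\rangle$, the result is (3).

Because $U$ is finite, $g$ is locally integrable. Therefore $U$ is continuous and non-increasing. Summing the integrated form of the first identity gives $\Phi(\theta_2)-\Phi(\theta_1)=-\int_JU\,d\theta$. ∎

## 5 Fluctuations

Fix a compact interval $\mathcal D_0\subset\mathcal D$ and a number $\beta>1$. In this Section all parameters lie in $\mathcal D_0$. Constants $C$ depend only on $\alpha$, $\mathcal D_0$ and $\beta$. The starting point is
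$$\frac{p_{\theta-\lambda,a}}{p_{\theta,a}}=e^{N[\lambda Y_\theta-R]},\qquad R=\alpha(\theta-\lambda)-\alpha(\theta)+\lambda\alpha'(\theta). \tag{5}$$
The first lemma uses the division into geometric size classes of Darling and Robbins [4].

**Lemma 1.** For $1\le m\le n$ and $x\ge0$,
$$p_\theta\big(m\le N\le n,\ NY_\theta^2\ge x\big)\le C\ln\frac{2n}m\;e^{-x/(2\beta v(\theta))}+2e^{-x/C}.$$

**Proof.** Put $\bar v=\sqrt\beta\,v(\theta)$. There is $r>0$, independent of $\theta$, such that $\theta-\lambda\in\mathcal D$ and $R\le\bar v\lambda^2/2$ for $|\lambda|\le r$. The total mass of $p_{\theta-\lambda}$ is at most 1. Hence (5) gives
$$\big\langle p_\theta,\,e^{N[\lambda Y_\theta-\bar v\lambda^2/2]}\big\rangle\le1,\qquad|\lambda|\le r. \tag{6}$$

Consider first the events with $|Y_\theta|>r\bar v$. Take $\lambda=\pm r$, with the sign of $Y_\theta$. The exponent in (6) is at least $rN|Y_\theta|/2$. This is at least $NY_\theta^2/C$ because $Y_\theta$ is bounded. Markov's inequality gives the term $2e^{-x/C}$.

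Next consider the events with $|Y_\theta|\le r\bar v$, $NY_\theta^2\ge x$ and $k\le N\le\sqrt\beta\,k$. If there are any, then $x\le\sqrt\beta\,kr^2\bar v^2$. Hence the choice $|\lambda|=\sqrt{x/k}\,/(\sqrt\beta\,\bar v)$ is allowed. With the sign of $Y_\theta$ it makes the exponent at least
$$|\lambda|\sqrt{kx}-\tfrac12\sqrt\beta\,k\bar v\lambda^2=\frac x{2\beta v(\theta)}.$$
These events therefore have mass at most $2e^{-x/(2\beta v)}$. At most $C\ln(2n/m)$ such classes cover $[m,n]$. ∎

**Lemma 2.** Let $n,k\ge1$ and $B\subset\{N\le n\}$. Then
$$G_\theta(B)\le2\beta v(\theta)\,p_\theta(B)\ln\ln3n+C, \tag{7}$$
$$\sum_{k\le N\le4k}p_{\theta,a}\,(NY_\theta^2)^2\le C, \tag{8}$$
$$\sum_{N>n}p_{\theta,a}|Y_\theta|\le C\sqrt{p_\theta(N>n)/n}, \tag{9}$$
$$G_\theta(A)\le C\big(1+\langle p_\theta,\ln\ln3N\rangle\big). \tag{10}$$

**Proof.** Write $G_\theta(B)=\int_0^\infty p_\theta(B\cap\{NY_\theta^2\ge x\})\,dx$. Bound the integrand by $p_\theta(B)$ up to $x=2\beta v\ln\ln3n$, and by Lemma 1 beyond that point. This gives (7).

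On a class $k\le N\le4k$, Lemma 1 gives a tail bound $C_1e^{-x/C_1}$. This implies (8). By the Cauchy–Schwarz inequality, a subset $B'$ of the class satisfies $\sum_{B'}p_{\theta,a}|Y_\theta|\le C\sqrt{p_\theta(B')/k}$. Summing over $k=4^jn$ gives (9).

Finally, let $B_j=\{4^j\le N<4^{j+1}\}$. Split the integral for $G_\theta(B_j)$ at $2C_1\ln(j+2)$. This gives
$$G_\theta(B_j)\le2C_1\ln(j+2)\,p_\theta(B_j)+C_1^2(j+2)^{-2}.$$
Summing over $j\ge0$ proves (10). ∎

Inequality (9) is of the same kind as the fluctuation bounds in [2, 8]. For stopped sums, estimates like (10) are known [5, 15]. The next lemma compares nearby parameters.

**Lemma 3.** Let $|\theta-\theta_0|\le\delta\le1$, $y\ge1$ and $B\subset\{N\le\delta^{-2}\}$. Then
$$p_\theta(B)\le Ce^yp_{\theta_0}(B)+Cy^{-2},$$
$$G_\theta(B)\le Ce^y\big[G_{\theta_0}(B)+p_{\theta_0}(B)\big]+Cy^{-2}.$$

**Proof.** Consider the events of $B$ with $\delta N|Y_\theta|\le y$. Apply (5) with $\lambda=\theta-\theta_0$. Since $NR\le CN\delta^2\le C$, it gives $p_{\theta,a}\le Ce^yp_{\theta_0,a}$. Moreover $NY_\theta^2\le2NY_{\theta_0}^2+C$. This accounts for the first terms.

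Divide the other events of $B$ into the classes $4^{-j-1}<\delta^2N\le4^{-j}$, $j\ge0$. In class $j$ they satisfy $NY_\theta^2>4^jy^2$. By (8), their contribution to either $p_\theta$ or $G_\theta$ is at most $C4^{-j}y^{-2}$. Now sum over $j$. ∎

## 6 The iterated logarithm

**Theorem 1.** Consider a weighted family and a compact interval $\mathcal D_0\subset\mathcal D$.

1. Let $\beta>1$ and $m\ge1$. Every interval $J\subset\mathcal D_0$ of length $\delta\le1/3$ satisfies
$$\int_Jg\,d\theta\le2\beta\,\ell(\delta)\int_Jv(\theta)\,p_\theta(m<N\le\delta^{-2})\,d\theta+C\delta, \tag{11}$$
where $C$ depends only on $\alpha,\mathcal D_0,\beta,m$. In particular,
$$\int_Jg\,d\theta\le(2+o(1))\,\ell(\delta)\int_Jv\,d\theta\qquad(\delta\to0),$$
uniformly in $J$ and in all weighted families with the same $\alpha$.

2. For a fixed family and a fixed $\theta_0$, one has $U(\theta_0\pm\delta)-U(\theta_0)=o(\delta\,\ell(\delta))$.

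**Proof.** Let $n=\delta^{-2}$. Integrate the second identity of (4) over $J$, and sum only over the events with $N>n$. The boundary terms are bounded by (9). Hence
$$\int_JG_\theta(N>n)\,d\theta\le C\delta\,\sup_{\theta\in J}\sqrt{p_\theta(N>n)}. \tag{12}$$
So the events larger than $\delta^{-2}$ contribute $O(\delta)$, however they are distributed. The same is true for the term $vp_\infty$ and for the events with $N\le m$. For the remaining events use (7), together with $\ln\ln3n\le\ell(\delta)+\ln3$. This proves (11). Taking $m=1$ and $\beta$ close to 1 gives the uniform bound.

For the second part, let $J$ have $\theta_0$ as an endpoint. By Lemma 3, for $\theta\in J$,
$$p_\theta(m<N\le\delta^{-2})\le Ce^yp_{\theta_0}(N>m)+Cy^{-2}.$$
The right-hand side does not depend on $\delta$. It becomes arbitrarily small if one chooses first $y$ and then $m$ large. Insert this into (11) and use (3). ∎

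## 7 The covariance formula at a threshold

Proposition 2 gives $\Phi''=g$ only almost everywhere. It says nothing about a given point, such as a threshold. The next result does, and it allows $z=\infty$.

**Theorem 2.** Assume $p_\infty(\theta_0)=0$. Then
$$\lim_{\theta\to\theta_0}\frac{\Phi'(\theta)-\Phi'(\theta_0)}{\theta-\theta_0}=\langle p_{\theta_0},NY_{\theta_0}^2\rangle\in[0,+\infty].$$
The limit is finite if $\langle p_{\theta_0},\ln\ln3N\rangle<\infty$.

**Proof.** By (3), the quotient is the mean of $g$ over the interval $J$ between $\theta_0$ and $\theta$. Let $\delta$ be its length. For finite $F\subset A$, both $G_\theta(F)$ and $p_\theta(F)$ are continuous in $\theta$. Hence the lower limit is at least $G_{\theta_0}(F)$ for every such $F$, and so at least $G_{\theta_0}(A)$.

It remains to bound the upper limit when $G_{\theta_0}(A)<\infty$. For small $\delta$,
$$p_\infty(\eta)+p_\eta(N>\delta^{-2})\le1-p_\eta(F),\qquad\eta\in J.$$
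Since $p_{\theta_0}(F)$ can be taken close to 1, the left-hand side tends to 0 uniformly on $J$. By (12), the missing mass and the events with $N>\delta^{-2}$ therefore contribute $o(1)$ to the mean.

Apply Lemma 3 to $B=\{N\le\delta^{-2}\}\setminus F$. The upper limit is then at most
$$G_{\theta_0}(F)+Ce^y\big[G_{\theta_0}(A\setminus F)+p_{\theta_0}(A\setminus F)\big]+Cy^{-2}.$$
Let $F$ increase to $A$, and then let $y\to\infty$. The last claim follows from (10). ∎

## 8 Percolation

Graphs are locally finite and may have loops and multiple edges. The root is not isolated.

In bond percolation the events are the finite clusters of the root. Such a cluster has $s$ open edges and is touched by $t$ closed edges. In site percolation, $s$ and $t$ count occupied sites and perimeter sites, and an unoccupied root has $(s,t)=(0,1)$. In both cases (2) defines a weighted family, with
$$v=q(1-q),\qquad dq=v\,d\theta,\qquad Y=\frac{t-s}{2N}+q-\frac12 .$$
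The same is true for any stopping rule that tosses a coin at least once. Then $s$ and $t$ count successes and failures.

From here on, $U$ and $g$ are regarded as functions of $q$. Theorem 1 gives
$$0\le U(q)-U(q+\delta)\le(2+o(1))\,\delta\,\ell(\delta). \tag{13}$$
This is uniform over all graphs, all stopping rules, and all $q$ in a compact subinterval of $(0,1)$. In site percolation $p_\theta(N>1)\le q$. Hence (11) allows one to replace the constant 2 by $2q$ in that case.

The metric tensor also controls other cluster densities. Let $X$ be a bounded function on $A$ and put $\Psi=\langle p_\theta,X/N\rangle$. By (4), the increment of $d\Psi/d\theta$ over $J$ is at most $\sup|X|\int_J(g+v)\,d\theta$ in absolute value. For bond percolation with bounded degrees, take $X=N/|K|$, where $|K|$ is the number of vertices of the cluster. Then $\Psi=\kappa$, the expectation of $1/|K|$. It follows that $\kappa'$ has the local modulus of continuity $O(\delta\,\ell(\delta))$ on every rooted graph of bounded degree.

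## 9 A random graph

To reach the bound (13), a cluster must pass through many size scales. At each scale it should be stopped only by a rare shortage of open edges. Surviving a scale should not make it much larger, because otherwise there is room for too few scales.

This Section constructs one scale. The analysis uses the exploration of a random pairing, as in the work of Nachmias and Peres [12].

Fix $0<\gamma<1/2$. Let $L$ be a large integer, and let $u\ge L^{20}$ be a power of $L$. A *block of scale $u$* has the following vertices:

- an *entrance* of degree $w=\lceil\gamma u\ln L\rceil$;
- an *exit* of degree $L^6u$;
- $2L^{18}$ *boosters* of degree $D+3$, where $D=uL^{-5}$;
- enough vertices of degree 3 to make the total number $T$ of half-edges even, with $|T-L^8u^3|\le6$.

The half-edges are paired uniformly at random. Each edge is open with probability $1/2$. Let $s$, $t$ and $N=s+t$ refer to the cluster of the entrance. The block *fails* if this cluster does not contain the exit.

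**Lemma 4.** The following statements hold as $L\to\infty$, uniformly in $u$. Probabilities refer jointly to the pairing and the percolation.

1. Outside an event of probability $O(L^{-2})$, one has $N\le L^{30}u^2$ and $|t-s|\le L^{16}u$, and failure implies $t-s\ge w+N/u-5u$.
2. The block fails with probability at least $L^{-2\gamma-o(1)}$.

**Proof.** Start with the cluster consisting of the entrance. Call the unpaired half-edges of the current cluster *active*. At step $i$, take an active half-edge and pair it with a uniformly chosen other unpaired half-edge, its *partner*. Toss a fair coin $X_i=\pm1$. If $X_i=1$, the edge is open and the vertex of the partner joins the cluster, unless it belongs to it already.

Let $Q_k$ be the number of active half-edges after $k$ steps. Let $S_k=X_1+\dots+X_k$, where the coins are defined for all $k$. Then $N$ is the first zero of $Q_k$, and $s-t=S_N$.

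*The size of the cluster.* The entrance, exit and boosters carry $W\le3L^{13}u$ half-edges in total. Each step uses up an active half-edge. An open edge to a vertex of degree 3 creates at most two new ones. Hence $Q_k\le W+S_k$.

A simple random walk stays above $-W$ for $k$ steps with probability $O(W/\sqrt k)$. For $k=L^{30}u^2$ this is $O(L^{-2})$. By Kolmogorov's inequality, $\max_{i\le k}|S_i|\le L^{16}u$ except with probability $L^{-2}$. This proves the first two bounds.

*Irregular steps.* Let $k_1=L^3u^2$. Let $\tau$ be the minimum of $k_1$, $N$, and the step at which the exit joins. Call a vertex *met* if it is the entrance or has already carried a partner. At each step $i\le\tau$ there are at least $T/2$ possible partners. This bounds the expected number of steps $i\le\tau$ of each of the following types.

| The partner lies on | Expected number of steps |
|---|---|
| a booster | $O(k_1L^{18}D/T)=O(L^8)$ |
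| a booster met before | $O(k_1L^8D/T)=O(L^{-2})$ |
| the entrance, or a vertex of degree 3 met before | $O(k_1(k_1+w)/T)=O(uL^{-2})$ |
| the exit | $O(k_1L^6u/T)=O(L)$ |

By Markov's inequality, the following hold outside an event of probability $O(L^{-2})$. There is no step of the second type. There are at most $u$ steps of the third type. Fewer than half of the half-edges of the exit are used.

*The drift.* Let $\xi_i=1$ if $i\le\tau$, $X_i=1$ and the partner lies on a booster not met before. Otherwise let $\xi_i=0$. Let $\bar\xi_i$ be its conditional expectation given the earlier steps. Let $\mu_i$ count the boosters met before step $i$. For $i\le\tau$,
$$D\bar\xi_i=\frac{D(D+3)(2L^{18}-\mu_i)}{2(T-2i+1)}=\frac1u\Big(1-\frac{\mu_i}{2L^{18}}\Big)\big(1+O(L^{-10})\big).$$
By the first line of the table, $\sum_{i\le\tau}|D\bar\xi_i-1/u|$ has expectation $O(uL^{-7})$. The martingale $D\sum_{i\le k}(\xi_i-\bar\xi_i)$ has variance $O(Dk_1/u)=O(u^2L^{-2})$. The inequalities of Markov and Doob now give
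$$\Big|D\sum_{i\le k}\xi_i-\frac ku\Big|\le2u\qquad\text{for all }k\le\tau,$$
outside an event of probability $O(L^{-2})$.

Consider a step $i\le\tau$ at which the exit does not join. Unless it is of the second or third type, it changes $Q$ by exactly $X_i+D\xi_i$. A step of the third type deviates from this value by at most 3. Hence, outside the exceptional events,
$$|Q_k-w-S_k-k/u|\le5u \tag{14}$$
for all $k\le\tau$ by which the exit has not joined.

*Failure.* As long as half of its half-edges are unused, the exit joins at each step with conditional probability at least $1/(5L^2u^2)$. The probability that this situation lasts for $k_1$ steps is at most $e^{-L/5}$. Outside this additional event, failure implies $\tau=N$. Then (14), with $k=N$ and $Q_N=0$, completes the proof of the first statement.

For the second statement, let $k_0=wu\le k_1$. One has $(2w+5u)^2/(2k_0)=2\gamma\ln L+O(1)$ and $k_0\ge L^{40}$. Stirling's formula shows that the event
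$$S_{k_0}<-2w-5u$$
has probability $L^{-2\gamma-o(1)}$.

The exit joins during the first $k_0$ steps with probability $O(k_0L^6u/T)=O(L^{-2}\ln L)$. Remove this event and the exceptional events, which together have negligible probability in comparison. On what remains, the exploration ends before step $k_0$, since otherwise (14) would give $Q_{k_0}<0$. Thus the block fails. ∎

## 10 Optimality

Blocks of increasing scale are now put in series.

**Proposition 3.** Let $0<\gamma<1/2$. For large $L$ there is a rooted graph $\Gamma_L$, with at most $L^{61L}$ edges, that has the following property. Uniformly for $|q-1/2|\le L^{-21L}$, the bond cluster of the root satisfies
$$N\le L^{41L},\qquad t-s\ge2\sqrt{(\gamma\ln L-7)N} \tag{15}$$
with probability $1-o(1)$.

**Proof.** Take $L$ independent blocks, of scales $u_j=L^{20j}$, $j=1,\dots,L$. Identify the exit of each block with the entrance of the next. The root is the first entrance. The bound on the number of edges is immediate.

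Let first $q=1/2$. With probability $1-O(1/L)$, none of the exceptional events of Lemma 4 occurs. The probability that no block fails is at most $(1-L^{-2\gamma-o(1)})^L$. It tends to 0 because $2\gamma<1$.

Let $j$ be the first block that fails. The cluster of the root is the union of the entrance clusters of the blocks $1,\dots,j$. In particular $N\le2L^{30}u_L^2\le L^{41L}$. The blocks before $j$ contribute at most $2L^{30}u_{j-1}^2\le u_j^2$ to $N$. They change $t-s$ by at most $2L^{16}u_{j-1}\le u_j$. Lemma 4 therefore gives
$$t-s\ge(\gamma\ln L-7)u_j+N/u_j\ge2\sqrt{(\gamma\ln L-7)N}.$$

So (15) has probability $1-o(1)$ on average over the pairings. Some choice of pairings does at least as well. This choice defines $\Gamma_L$.

The event (15) is decided by the first $n=L^{41L}$ coins of an exploration of the cluster. By Pinsker's inequality, the laws of these coins at $q$ and at $1/2$ differ by $O(|q-1/2|\sqrt n)=o(1)$ in total variation. ∎

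On the event (15), and for the same values of $q$, the expression for $Y$ in Section 8 gives
$$NY^2\ge(\gamma-o(1))\ln L. \tag{16}$$
Note that (15) also implies $N\ge t-s\ge4(\gamma\ln L-7)$. Hence (16) remains true if $s$ and $t$ are increased by $o(\ln L)$.

**Theorem 3.** For bond percolation,
$$\lim_{\delta\downarrow0}\ \sup_\Gamma\ \frac{U(\frac12-\delta)-U(\frac12)}{\delta\ln\ln(1/\delta)}=2,$$
where the supremum is over all finite rooted graphs. For site percolation the limit equals 1.

**Proof.** The upper bounds were obtained in Section 8.

Given $\delta$, take the largest $L$ with $\delta\le L^{-21L}$. Then $\ln L\sim\ell(\delta)$. By (16), the graph $\Gamma_L$ has $g\ge(\gamma-o(1))\ln L$ throughout $[\frac12-\delta,\frac12]$. Since $d\theta=dq/v$ and $v\le1/4$, formula (3) gives
$$U(\tfrac12-\delta)-U(\tfrac12)\ge(4\gamma-o(1))\,\delta\,\ell(\delta).$$
Now let $\gamma$ tend to $1/2$.

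For site percolation, attach a pendant edge to the root of $\Gamma_L$. Pass to the line graph, with this edge as the new root. It is occupied with probability $q$. In that case its cluster has $s+1$ sites and $t$ perimeter sites, where $s,t$ belong to the bond cluster. The lower bound is thus multiplied by $\frac12+o(1)$. ∎

For stopping rules, the constant 2 is optimal at every $q_0\in(0,1)$. Take $n=\lfloor1/\delta\rfloor$. Stop as soon as $NY^2\ge(2-\epsilon)\,v\ln\ln n$, with $Y$ and $v$ evaluated at $q_0$, and stop at time $n$ at the latest. By the theorem of Darling and Erdős [3], the maximum of the first $n$ standardised partial sums, divided by $\sqrt{2\ln\ln n}$, tends to 1 in probability. Hence the level is reached with probability $1-o(1)$. The passage to $|q-q_0|\le\delta$ is the same as above.

The last result shows that the second part of Theorem 1 and the moment condition of Theorem 2 are also optimal.

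**Theorem 4.** Let $\psi\ge0$ be non-decreasing, with $\psi(x)=o(\ln\ln x)$. For each of the following properties there is a locally finite rooted graph that has it. In both cases the bond threshold is $1/2$, and $p_\infty=0$ at the threshold.

1. $g(q)\to\infty$ as $q\to1/2$. Moreover, along a sequence $\delta_b\downarrow0$, one has $g(q)\ge\psi(1/\delta_b)$ whenever $|q-1/2|\le\delta_b$.
2. At $q=1/2$ one has $\langle p,\psi(N)\rangle<\infty$ and $g=\infty$.

**Proof.** Take a half-line $x_0,x_1,\dots$ with root $x_0$. Join $x_0$ by an edge to the top of an infinite binary tree. For $b=1,2,\dots$, join $x_{h_b}$ by an edge to the root of $\Gamma_{L_b}$, constructed with $\gamma=1/4$. The integers $1\le h_1<h_2<\cdots$ and $L_b$ are chosen below.

For $q<1$, an infinite cluster can only lie in the tree. Hence the threshold is $1/2$, and there is no infinite cluster at that value.

Put $\delta_b=L_b^{-21L_b}$. Require that the path from $x_0$ to the root of $\Gamma_{L_b}$ is open, and that all other edges outside $\Gamma_{L_b}$ touching this path are closed. This prescribes the states of $h_b+b+2$ edges. Suppose that $b$ is fixed, that $h_b=o(\ln L_b)$, and that $L_b$ is large. Then (16) and the remark following it give
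$$g(q)\ge2^{-h_b-b-5}\ln L_b\qquad\text{for }|q-\tfrac12|\le\delta_b. \tag{17}$$

For the first property, take $h_b=b$. Since $\ell(\delta_b)\sim\ln L_b$, one can choose $L_b$ so large that the right-hand side of (17) exceeds $\psi(1/\delta_b)+b$.

For the second, take $h_b=\lfloor\log_2\ln L_b\rfloor-2b$. Then (17) gives $g(1/2)\ge2^{b-5}$ for every $b$, so that $g(1/2)=\infty$. Put $e_b=L_b^{61L_b}$. Choose the $L_b$ so large that
$$2^{-h_b}\psi(6e_b)\le2^{-b},\qquad\sum_{j\le b}(e_j+1)\le3e_b.$$
The first condition can be met because $2^{-h_b}\le2^{2b+1}/\ln L_b$ and $\psi(6e_b)=o(\ln L_b)$.

Let $N'$ count the edges touching the cluster in the half-line, in the tree, and between the two. At $q=1/2$, its tail is $O(n^{-1/2})$, as for a critical branching process. Moreover,
$$\psi(N)\le\psi(2N')+\sum_b\psi(6e_b)\,\mathbf 1\{x_{h_b}\text{ belongs to the cluster}\}.$$
The vertex $x_{h_b}$ belongs to the cluster with probability $2^{-h_b}$. Hence both terms have finite expectation. ∎

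## 11 Discussion

Sections 2 to 4 treat the percolation example of [14] as one of a class of weighted families. A possible loss of mass is included, so that the threshold lies inside the parameter domain. The normalisation $\alpha$ is assumed regular, and the singularities studied are those of $\Phi$ which $\alpha$ does not show.

Sections 5 to 7 determine how large these singularities can be. Two mechanisms combine in Theorem 1. Events larger than $\delta^{-2}$ make a bounded contribution to the mean of $g$, because of the thermodynamic identity (4). The smaller events occupy about $\ln(1/\delta)$ size classes, each with Gaussian tails. Selecting among these classes gains at most $(2+o(1))\,v\ln\ln(1/\delta)$. The bound concerns means over intervals, and $g$ may still be infinite on a set of measure zero.

Sections 8 to 10 show that percolation can make this selection. Theorem 3 gives the exact constants for bonds and for sites, and Theorem 4 gives a metric tensor that diverges at the threshold. The construction works at $q=1/2$ and uses vertices of large degree. No optimality is claimed for graphs of bounded degree or for transitive graphs.

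Finally, the restriction to one Hamiltonian is not essential for the upper bound. Suppose there are several bounded Hamiltonians, and that $\alpha$ has a continuous positive definite Hessian. Along any line in parameter space one obtains a weighted family in the sense of Definition 1, after rescaling the parameter and changing the $c_a$. Theorem 1 then bounds the metric tensor in the direction of that line.
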